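\documentclass[11pt]{article}
\usepackage[a4paper,left=28mm,right=25mm,top=30mm,bottom=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{E}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\ci}{\perp\!\!\!\perp}

\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{thm}{Theorem}

\begin{document}

\begin{center}
{\large\bf Characterising Ising models with hollow-tree structure\\
via tables of two and three variables}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract:}
Wermuth and Marchetti characterised the palindromic Ising models on hollow
trees by two properties: the graph shows in the zeros of the partial
correlations, and conditional correlations equal partial correlations within
each prime graph. We give a short, elementary proof. One direction rests on
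the linearity of odd functions of two binary variables, the other on
multiplying three signs. The published statement needs a correction: it
holds, for every graph, outside a parameter set of measure zero, but each
direction can fail by an exact cancellation within a cut-set. We prove both
directions with explicit provisos and show by examples that neither proviso
can be dropped.\\[-2mm]

\noindent{\bf Keywords:} Concentration graph; Conditional correlation;
Cut-set; Elimination scheme; Hollow tree; Logit regression; Palindromic
distribution; Parametric cancellation; Partial correlation; Prime graph.
\par}

\subsection*{1 Introduction}

The algebra of partial correlations, set out by Udny Yule in 1907, needs no
distributional assumptions. Their interpretation does. For Gaussian variables,
they are the correlations in conditional distributions, and a zero means
conditional independence; this is the basis of covariance selection; Dempster
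(1972). For binary variables, both features are usually lost. The role of
linear conditional expectations in retaining them was studied by Baba, Shibata
and Sibuya (2004).

Loh and Wainwright (2013) showed that missing edges still give zero partial
correlations of binary variables when the graph consists of cliques attached
at single nodes. Marchetti and Wermuth (2016) studied palindromic
distributions, which are unchanged when all levels are switched, and found
that conditional and partial correlations coincide for three such variables.
Wermuth and Marchetti (2017), referred to below as WM, then introduced hollow
trees, the graphs built by attaching edges and cycles at single nodes or
edges. Their main result, Theorem 3, asserts that an Ising model for symmetric
binary variables has a hollow tree as its edge-minimal graph if and only if
\begin{itemize}
\item[(C1)] the zeros in the overall partial correlation matrix are the
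missing edges of the graph, and
\item[(C2)] in the marginal distribution of each prime graph, every
conditional correlation equals the corresponding partial correlation.
\end{itemize}
Their argument draws on a reparametrisation of the model, on marginalising and
conditioning formulae for cycles, on induced 4-factor interactions, on a
theorem of Baba, Shibata and Sibuya and on the theory of traceable
regressions.

We know of no later proof of this characterisation. The closest later work is
by Tao, Li and Xue (2021, Corollaries 1 and 2). For palindromic Ising models,
they obtain a zero partial correlation for each uncoupled pair that is
separated by at most two nodes, and a nonzero one for each edge with an
endpoint that has at most two further neighbours. Our treatment of the missing
edges is a proof of their first result and uses, as they do, linear
conditional means. They do not consider (C2) or the converse.

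Here, one elimination step serves both directions. The main new ingredient is
a sign argument in a table of three variables, which gives the converse
without any use of (C1). It also turns out that the equivalence is not true
for all parameter values, so that it cannot be proven exactly as printed. We
prove it apart from two kinds of exact cancellation, and we show that each
kind does produce a counterexample.

Section 2 contains the little that is needed about graphs. Section 3 gives
three propositions on binary variables and then the theorem. The two
counterexamples are in Section 4, followed by a short discussion. The appendix
assembles the propositions into the proof of the theorem.

\subsection*{2 Some terminology and two results for graphs}

Throughout, $G$ is a simple, undirected, connected graph with node set
$N=\{1,\ldots,d\}$, $d\geq2$. A subset of nodes is identified with the
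subgraph that it induces. It is complete if all its node pairs are coupled. A
connected subgraph is prime if it cannot be disconnected by removing a
complete subset, and the prime graphs of $G$ are its maximal prime subgraphs.
The decomposition into prime graphs goes back to Wagner and Halin (1962). We
use it in the following standard form.

\begin{thm}\label{Decomp}
{\rm Leimer (1993).} The prime graphs of $G$ can be listed as
$P_1,\ldots,P_m$, starting with any chosen one, so that the following holds
for $N_r=P_1\cup\cdots\cup P_r$ and each $r>1$. The set $c_r=P_r\cap N_{r-1}$
is complete and lies in an earlier prime graph, and no edge joins
$a_r=P_r\setminus c_r$ to $N_r\setminus P_r$.
\end{thm}

The $c_r$ are the cut-sets and the $a_r$ the outer node sets; we let
$a_1=P_1$. The graph is a hollow tree if each prime graph is an edge or a
cycle, that is a triangle or a longer chordless cycle; $m=1$ is allowed. Each
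cut-set is then a single node or an edge, since it is a complete, proper
subset of a prime graph.

\begin{prop}\label{Sep}
In a hollow tree, let the nodes $i,j$ be uncoupled, or let them form an edge
which resides in at most two prime graphs. Then there is a set
$s\subseteq N\setminus\{i,j\}$ of at most two nodes which meets every path
from $i$ to $j$ other than the $ij$-edge.
\end{prop}

\begin{proof}
Take the first $r$ with $i,j\in N_r$, where $i\in a_r$, say. Within $N_r$,
node $i$ has at most two neighbours, and those different from $j$ form a
suitable set $s$ for this subgraph. If $ij$ is an edge, it resides in $P_r$
and $|s|\leq1$. Now add the sets $a_t$, $t>r$, in turn. A path from $i$ to $j$
that visits $a_t$ enters and leaves it at the two nodes of $c_t$, and this
detour can be replaced by the edge $c_t$. Hence $s$ remains suitable unless
$c_t=\{i,j\}$. In that case, $P_t$ is a further cycle containing the $ij$-edge
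and we add one node of $a_t$ to $s$. This happens at most once.
\end{proof}

\subsection*{3 On the role of two neighbours in Ising models}

\subsubsection*{\small 3.1 Notation and two consequences of symmetry}

Variables $X_1,\ldots,X_d$ with levels $-1,1$ have a quadratic exponential
distribution, or follow an Ising model, if
\begin{equation}\label{Ising}
p(x)=\text{const.}\,\exp\Bigl(\sum_i\lambda_ix_i+\sum_{i<j}\lambda_{ij}x_ix_j\Bigr),
\end{equation}
with real parameters and $\lambda_{ji}=\lambda_{ij}$. The graph of the model
is always the edge-minimal one, in which $ij$ is an edge if and only if
$\lambda_{ij}\neq0$. The model is palindromic if $p(x)=p(-x)$, that is if all
$\lambda_i$ vanish. This is the same as having symmetric variables,
$\E(X_i)=0$, because the Kullback--Leibler divergence of $p(x)$ from $p(-x)$
is $2\sum_i\lambda_i\E(X_i)$.

The covariance matrix $\Sigma$ is positive definite since $p>0$. The elements
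of $\Sigma^{-1}$ are the concentrations $\sigma^{ij}$, and the overall partial
correlations are $-\sigma^{ij}/(\sigma^{ii}\sigma^{jj})^{1/2}$. For
$c\subseteq N\setminus\{i,j\}$, we write $\rho_{ij.c}$ for the partial
correlation given $X_c$ and $\rho_{ij|c}$ for the conditional correlation,
which may vary with the levels of $X_c$. Two facts about linear least squares
are used. First, a correlation, simple or partial, has the sign of the two
corresponding regression coefficients, and its square is their product.
Second, the covariance matrix of the residuals of $X_{N\setminus s}$, after
linear regression on $X_s$, has as its inverse the submatrix of $\Sigma^{-1}$
for $N\setminus s$.

Part $(i)$ of the next proposition underlies the results of Tao, Li and Xue
(2021). Part $(ii)$ is the classical series reduction of statistical physics;
see Fisher (1959) and WM, App.~A.

\begin{prop}\label{Two}
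In a palindromic Ising model,
\begin{itemize}
\item[$(i)$] $\E(X_i|X_s)$ is linear in $X_s$ whenever $|s|\leq2$;
\item[$(ii)$] marginalising over a node with at most two neighbours gives
again a palindromic Ising model. Only the interaction between these neighbours
can change, and no node has more neighbours than before.
\end{itemize}
\end{prop}

\begin{proof}
Every function of $x,y\in\{-1,1\}$ is a linear combination of $1,x,y,xy$. If
it is odd under $(x,y)\mapsto(-x,-y)$, only $x$ and $y$ occur; if it is even,
only $1$ and $xy$. The conditional expectation in $(i)$ is odd. For $(ii)$,
summing over $x_k$ replaces the terms $x_k(\lambda_{ik}x_i+\lambda_{jk}x_j)$
of $\log p$ by $\log\{2\cosh(\lambda_{ik}x_i+\lambda_{jk}x_j)\}$, which is
even. Each neighbour of $k$ loses $k$ and gains at most one new neighbour.
\end{proof}

\subsubsection*{\small 3.2 Agreement of conditional and partial correlations}

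\begin{prop}\label{Agree}
If no node of a palindromic Ising model has more than two neighbours, then
$\rho_{ij|c}=\rho_{ij.c}$ for all $i,j,c$ and at all levels of $X_c$.
\end{prop}

\begin{proof}
By Proposition \ref{Two}$(ii)$, the assumption passes to every margin, so we
may take $c=N\setminus\{i,j\}$. Now $\E(X_i|X_j,X_c)$ depends only on the
neighbours of $i$. By Proposition \ref{Two}$(i)$ it is linear, hence it is the
least-squares regression. Its coefficient of $X_j$ is then also the slope of
$X_i$ on $X_j$ at each fixed level of $X_c$. The same holds with $i$ and $j$
exchanged, and these two coefficients determine both $\rho_{ij.c}$ and
$\rho_{ij|c}$.
\end{proof}

\subsubsection*{\small 3.3 A sign argument which excludes three regressors}

The margin of a prime graph need not be an Ising model. We therefore assume a
main-effect logit regression for just one variable and leave the distribution
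of the others arbitrary.

\begin{prop}\label{Three}
Let $p(x)=q(x_2,\ldots,x_n)\exp(x_1\sum_{k>1}\lambda_{1k}x_k)$, with $q>0$, be
a distribution on $\{-1,1\}^n$. If each conditional correlation of two
variables given all others is constant in the levels of the others, then at
most two of the $\lambda_{1k}$ are nonzero.
\end{prop}

\begin{proof}
In a $2\times2$ table proportional to $\exp(ux+vy+\lambda xy)$, one has
$\E(X|Y=y)=\tanh(u+\lambda y)$, with slope
$\{\tanh(u+\lambda)-\tanh(u-\lambda)\}/2=\sinh2\lambda/(\cosh2\lambda+\cosh2u)$.
The product of the two slopes is
\begin{equation}\label{Rho}
\rho^2=\frac{\sinh^2 2\lambda}{(\cosh2\lambda+\cosh2u)(\cosh2\lambda+\cosh2v)}\,.
\end{equation}
For $\lambda\neq0$, this is strictly decreasing in $u^2$ and in $v^2$.

Suppose that $\lambda_{12},\lambda_{13},\lambda_{14}$ are nonzero. Fix
$x_4,\ldots,x_n$ so that $h_1=\sum_{k>3}\lambda_{1k}x_k\neq0$; this is possible
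since switching $x_4$ changes the sum. Expanding $\log q$ as a function of
$x_2,x_3$ shows that the conditional table of $X_1,X_2,X_3$ is proportional to
$$
\exp(h_1x_1+h_2x_2+h_3x_3+\lambda_{12}x_1x_2+\lambda_{13}x_1x_3+\lambda_{23}x_2x_3)
$$
for some real $h_2,h_3,\lambda_{23}$. For $\{i,j,k\}=\{1,2,3\}$, equation
\eqref{Rho} applies to the pair $i,j$ with $\lambda=\lambda_{ij}$,
$u=h_i+\lambda_{ik}x_k$ and $v=h_j+\lambda_{jk}x_k$. Moving $x_k$ from $-1$ to
$1$ changes $u^2$ by $4h_i\lambda_{ik}$ and $v^2$ by $4h_j\lambda_{jk}$, but
leaves $\rho^2$ unchanged. If $\lambda_{ij}\neq0$, the two changes must
therefore have opposite signs or both be zero. For the pairs $(1,2)$, $(2,3)$
and $(3,1)$, this reads
\begin{align*}
\sgn(h_1\lambda_{13})&=-\sgn(h_2\lambda_{23}),\\
\sgn(h_2\lambda_{12})&=-\sgn(h_3\lambda_{13}),\\
\sgn(h_3\lambda_{23})&=-\sgn(h_1\lambda_{12}).
\end{align*}
The first and the third equation hold since $\lambda_{12},\lambda_{13}\neq0$.
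They show that $h_2,h_3,\lambda_{23}$ are nonzero, so that the second holds as
well. Multiplying all three, we find that the nonzero number
$h_1h_2h_3\lambda_{12}\lambda_{13}\lambda_{23}$ has the same sign as its
negative, a contradiction.
\end{proof}

\subsubsection*{\small 3.4 The characterisation of hollow-tree structure}

As in App.~C of WM, condition (C2) refers to the marginal distribution of each
prime graph $P$. We prove it for all conditioning sets within $P$, while the
converse uses only conditioning on all remaining nodes of $P$. Thus both
readings of `every conditional correlation' are covered. An $ij$-edge is said
to be cancelled if $i\ci j\,|\,P\setminus\{i,j\}$ for some prime graph $P$
containing it.

\begin{thm}\label{Main}
Let a quadratic exponential distribution for symmetric binary variables have
the connected, edge-minimal graph $G$.
\begin{itemize}
\item[$(a)$] If $G$ is a hollow tree, then {\rm(C2)} holds and every missing
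edge has a zero overall partial correlation. Every edge residing in at most
two prime graphs has a nonzero one.
\item[$(b)$] If {\rm(C2)} holds and no edge within a cut-set is cancelled,
then $G$ is a hollow tree.
\item[$(c)$] For each $G$, and for all values of the interactions on its edges
outside a closed set of Lebesgue measure zero, $G$ is a hollow tree if and
only if {\rm(C1)} and {\rm(C2)} hold.
\end{itemize}
\end{thm}

The proof is in the appendix. If (C1) is taken to require only that missing
edges give zeros, as in the abstract of WM, then $(a)$ is one direction of
their theorem without any proviso. If all cut-sets are single nodes, both
provisos are void. The proof of $(b)$, together with Proposition \ref{Agree},
also gives an equivalence which has no exceptions on any graph.

\begin{coro}\label{Exact}
A palindromic Ising model satisfies {\rm(C2)} if and only if the margin of
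each prime graph is a palindromic Ising model in which no node has more than
two neighbours.
\end{coro}

\subsection*{4 Two Ising models with exact cancellations}

Both examples use nodes $k$ having just two neighbours $i,j$, with
$\lambda_{ik}=\lambda_{jk}=\alpha>0$. For such a node, the conditional
expectation given all other variables is
$\tanh\{\alpha(X_i+X_j)\}=\beta(X_i+X_j)$, and marginalising over it adds
$\mu$ to $\lambda_{ij}$, where
$$
\beta=\tfrac12\tanh2\alpha,\qquad \mu=\tfrac12\log\cosh2\alpha .
$$

\noindent{\bf\textit{A hollow tree for which (C1) fails.}}
Let each of the nodes $3,4,5$ be coupled in this way to $1$ and $2$, with
$\cosh^2 2\alpha=8/3$, so that $\beta^2=5/32$, and let
$\lambda_{12}=\frac14\log(27/32)\neq0$. The graph is a hollow tree of three
triangles with a common edge. The marginal odds-ratio of $X_1,X_2$ is
$\exp\{4(\lambda_{12}+3\mu)\}=(27/32)(8/3)^3=16$, hence
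$\rho_{12}=(4-1)/(4+1)=3/5$. For distinct $k,\ell\in\{3,4,5\}$,
$$
\rho_{1k}=\rho_{2k}=\beta(1+\rho_{12})=\sqrt{2/5},\qquad
\rho_{k\ell}=2\beta^2(1+\rho_{12})=1/2 .
$$
The correlation matrix of $X_3,X_4,X_5$ has row sums $2$, so that the elements
of its inverse add to $3/2$. The partial covariance of $X_1,X_2$ given the
other three variables is therefore $3/5-(2/5)(3/2)=0$, although the
$12$-edge is present.\\[-2mm]

\noindent{\bf\textit{A model with (C1) and (C2) whose graph is not a hollow tree.}}
Take the complete graph on $P=\{1,2,3,4\}$, couple node $5$ to $1,2$ and node
$6$ to $3,4$. Let $\lambda_{12}=\lambda_{34}=-\mu$, and let the other eight
edges have interaction $\alpha$. The prime graphs are $P$ and two triangles,
so this is not a hollow tree.

Marginalising over $5$ and $6$ cancels the edges $12$ and $34$ and leaves on
$P$ the palindromic Ising model of a chordless 4-cycle. The margins of the two
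triangles are palindromic Ising models as well, since an even function of
three binary variables has only a constant and 2-factor terms. Hence (C2)
holds by Proposition \ref{Agree}.

The residuals $X_5-\beta(X_1+X_2)$ and $X_6-\beta(X_3+X_4)$ are uncorrelated
with $X_P$ and with each other. With $v_5,v_6$ denoting their variances, one
has therefore for all real $z$
$$
z\T\Sigma^{-1}z=z_P\T(\Sigma_{PP})^{-1}z_P
+(z_5-\beta z_1-\beta z_2)^2/v_5+(z_6-\beta z_3-\beta z_4)^2/v_6 .
$$
By Theorem \ref{Main}$(a)$ for the 4-cycle, the first term has nonzero
cross-products exactly for the pairs $13,14,23,24$. The other two terms have
them exactly for $12,15,25$ and $34,36,46$. These are the ten edges of the
graph, so that (C1) holds too.

\subsection*{5 Discussion}

The characterisation reduces to counting neighbours. With at most two,
symmetry makes regressions linear and keeps margins within the Ising family.
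With three, some conditional correlation must vary. Apart from Theorem
\ref{Decomp} and textbook facts, no earlier result is assumed, and the only
correlation that has to be computed for the proof is that of a $2\times2$
table.

The examples correspond to two steps in App.~C of WM. The first half of that
proof derives the zeros for missing edges, but does not exclude a zero overall
partial correlation for an edge shared by several cycles. The second half
takes a node with three neighbours in a prime graph to have three regressors
in its margin, which fails when an edge is cancelled. By Theorem
\ref{Main}$(c)$, both events need special parametric constellations. Symmetry,
finally, has to be assumed, as it is in Theorem 3 of WM: a Markov chain of
three dependent binary variables satisfies (C1) and (C2) whatever its margins.

\subsection*{Appendix: Proof of Theorem \ref{Main}}

By Section 3.1, the model is palindromic. Choose any prime graph $P$ and list
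the prime graphs as in Theorem \ref{Decomp}, with $P_1=P$. Consider the
statement
\begin{center}
$(I_r)$: the margin of $N_r$ is a palindromic Ising model whose graph, $H_r$,
has only edges of $G$.
\end{center}
It is true for $r=m$. Both directions use the following step.\\[-2mm]

\noindent{\bf\textit{Elimination step.}}
{\it If $(I_r)$ holds for some $r>1$ and no node of $a_r$ has more than two
neighbours in $H_r$, then $(I_{r-1})$ holds, with all interactions unchanged
except those within $c_r$.}

To see this, marginalise over the nodes of $a_r$ one at a time, using
Proposition \ref{Two}$(ii)$. The remaining nodes of $a_r$ continue to have at
most two neighbours, all in $P_r$, and only interactions within $P_r$ change.
What is finally left of $P_r$ is $c_r$, which is complete in $G$.

\begin{proof}[Proof of $(a)$]
In a hollow tree, a node of $a_r$ has at most two neighbours within $N_r$. The
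elimination step therefore leads to $(I_1)$. As $P$ is an edge or a cycle,
Proposition \ref{Agree} applies to its margin. This proves (C2).

Next, let $i,j$ and $s$ be as in Proposition \ref{Sep}. Split $N\setminus s$
into sets $a\ni i$ and $b\ni j$ such that $ij$ is the only possible edge
between them. By Proposition \ref{Two}$(i)$, the residuals after linear
regression on $X_s$ are $X_k-\E(X_k|X_s)$. Their covariance matrix is thus
$$
R=\E\{\cov(X_{a\cup b}|X_s)\},
$$
and $R^{-1}$ is the submatrix of $\Sigma^{-1}$ for $a\cup b$. By equation
\eqref{Ising}, the conditional distribution of $X_{a\cup b}$ at each level of
$X_s$ has the form
\begin{equation}\label{Fact}
f(x_a)\,g(x_b)\exp(\lambda_{ij}x_ix_j).
\end{equation}

If $i,j$ are uncoupled, then $a\ci b\,|\,s$. Hence $R$ and $R^{-1}$ are
block-diagonal and $\sigma^{ij}=0$. This settles all missing edges.

If $ij$ is an edge, summing \eqref{Fact} over all variables other than
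$x_i,x_j$ leaves a $2\times2$ table with odds-ratio $\exp(4\lambda_{ij})$.
Thus $\cov(X_i,X_j|X_s)$ has the sign of $\lambda_{ij}$ at every level of
$X_s$, and $R_{ij}\neq0$. Hence $R^{-1}$ is not block-diagonal. All pairs in
$a\times b$ other than $(i,j)$ are missing edges, which have zero
concentrations, so that $\sigma^{ij}\neq0$.
\end{proof}

\begin{proof}[Proof of $(b)$]
Assume (C2). Suppose that $(I_r)$ holds, $r\geq1$, and let $i\in a_r$. The
neighbours of $i$ in $H_r$ lie in $P_r$. The main-effect logit regression of
$X_i$ on the rest of $N_r$ is therefore also its logit regression on the rest
of $P_r$. So the margin of $P_r$ has the form in Proposition \ref{Three}, with
$i$ as the first variable, and its conditional correlations are constant by
(C2). Hence $i$ has at most two neighbours in $H_r$.

The elimination step now leads to $(I_1)$, and the case $r=1$ shows that no
node of $H_1$ has more than two neighbours. Up to here, only (C2) has been
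used, as needed for Corollary \ref{Exact}.

An edge of $P$ that is missing in $H_1$ lies within a cut-set and is
cancelled. By assumption there is no such edge, so that $H_1=P$. A connected
graph in which no node has more than two neighbours is a cycle or a path, and
a path with more than one edge is not prime. Since $P$ was arbitrary, $G$ is a
hollow tree.
\end{proof}

\begin{proof}[Proof of $(c)$]
For each $ij$-edge and each prime graph $P$ containing it, consider
$\sigma^{ij}$ and the conditional covariance of $X_i,X_j$ given that all other
variables of $P$ are at level $1$. Both are rational functions of the numbers
$\exp(\lambda_{k\ell})$ for the edges of $G$. Neither vanishes identically, as
one sees by taking $\lambda_{ij}=1$ and all other interactions zero. The union
of the zero sets of these finitely many functions is therefore closed and of
measure zero. Outside it, every edge has a nonzero overall partial correlation
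and no edge is cancelled, so that $(a)$ and $(b)$ give the equivalence.
\end{proof}

\renewcommand\refname{\normalsize References}
{\small
\begin{thebibliography}{99}

\bibitem{Baba2004}
Baba, K., Shibata, R. and Sibuya, M. (2004). Partial correlation and
conditional correlation as measures of conditional independence.
\textit{Austral. N. Zeal. J. Statist.}, \textbf{46}, 657--664.

\bibitem{Dempster1972}
Dempster, A.~P. (1972). Covariance selection. \textit{Biometrics},
\textbf{28}, 157--175.

\bibitem{Fisher1959}
Fisher, M.~E. (1959). Transformations of Ising models. \textit{Phys. Rev.},
\textbf{113}, 969--981.

\bibitem{Leimer1993}
Leimer, H.-G. (1993). Optimal decomposition by clique separators.
\textit{Discrete Math.}, \textbf{113}, 99--123.

\bibitem{Loh2013}
Loh, P. and Wainwright, M.~J. (2013). Structure estimation for discrete
graphical models: generalized covariance matrices and their inverses.
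\textit{Ann. Statist.}, \textbf{41}, 3022--3049.

\bibitem{Marchetti2016}
Marchetti, G.~M. and Wermuth, N. (2016). Palindromic Bernoulli distributions.
\textit{Electron. J. Statist.}, \textbf{10}, 2435--2460.

\bibitem{Tao2021}
Tao, J., Li, B. and Xue, L. (2021). An additive graphical model for discrete
data. ArXiv: 2112.14674.

\bibitem{Wagner1962}
Wagner, K. and Halin, R. (1962). Homomorphiebasen von Graphenmengen.
\textit{Math. Annalen}, \textbf{147}, 126--142.

\bibitem{Wermuth2017}
Wermuth, N. and Marchetti, G.~M. (2017). Generating large Ising models with
Markov structure via simple linear relations. ArXiv: 1704.01649.

\bibitem{Yule1907}
Yule, G.~U. (1907). On the theory of correlation for any number of variables,
treated by a new system of notation. \textit{Proc. Roy. Soc. London A},
\textbf{79}, 182--193.

\end{thebibliography}
}
\end{document}
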